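# The Insufficiently Myopic Gaussian Jammer: Capacity Bounds That Meet If the Spherical Gilbert–Varshamov Bound Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter of power $P$ communicates against a jammer of power $N$, who sees the codeword noncausally through Gaussian noise of variance $\sigma^2>0$. The encoder may randomize privately, but there is no shared key. Zhang, Vatedka, Jaggi and Sarwate found the capacity $C$ for $N<D:=P\sigma^2/(P+\sigma^2)$. For every $N>D$ we prove
$$F[R_{\rm GV}]\le C\le F[R_{\rm sph}],$$
where $F$ is an explicit optimization over two scalars, $R_{\rm sph}$ is the optimal rate function of spherical codes, and $R_{\rm GV}$ is its Gilbert–Varshamov lower bound. The left side is the exact capacity throughout this regime if and only if $R_{\rm sph}=R_{\rm GV}$, a classical question that we do not settle. Unconditionally, the left side is within half a bit of capacity, and both earlier bounds are strictly improved wherever $N>D$ and $C>0$. The capacity is discontinuous at $N=D$, and for $\sigma^2<(1+\sqrt2)P$ it decays to zero exactly quadratically in the jamming power.

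## I. Introduction and prior work

Alice wishes to send a message to Bob over $n$ uses of a real channel, with power at most $P$. A jammer, James, knows her code and sees her codeword in white Gaussian noise of variance $\sigma^2$. He then adds any vector of power at most $N$. Alice may toss private coins, but she shares no randomness with Bob. We write $C$ for the capacity under vanishing average error.

This is an arbitrarily varying channel [2]. The oblivious case $\sigma=\infty$ was solved in [3], [4]. The omniscient case $\sigma=0$ is the problem of spherical codes [5]. There, the best known achievable rate is the Gilbert–Varshamov (GV) rate $R_{\rm GV}(N/P)$. The classical upper bounds [6], [7] were recently improved [8], [9], but they remain above the GV rate.

For $0<\sigma<\infty$, Sarwate [10] studied the capacity $C_{\rm rand}$ with unlimited common randomness, which satisfies $C_{\rm rand}\ge\frac12\ln(P/N)$. Zhang, Vatedka, Jaggi and Sarwate [1] treated the keyless problem. Put
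$$D=\frac{P\sigma^2}{P+\sigma^2}.$$
Their main theorem gives $C=C_{\rm rand}$ for $N<D$, and $C=0$ for $N\ge P(P+\sigma^2)/(2P+\sigma^2)$. In between, it gives
$$R_{\rm GV}(N/P)\le C\le C_{\rm rand}.\tag{1}$$

For discrete alphabets, Dey, Jaggi and Langberg [11] found the capacity against a sufficiently myopic bit-flipping jammer. Rates above GV against an insufficiently myopic erasing jammer appear in [12], and conditions for zero capacity appear in [13]. The monograph [14] surveys the area.

We replace (1), for all $\sigma>0$ and $N>D$, by two bounds that differ only through the gap between $R_{\rm GV}$ and the true rate of spherical codes.

### A. Organization of the paper

Sec. II summarizes the results and methods, and Sec. III relates them to earlier work. Secs. IV and V fix notation and standard facts. The results are stated in Sec. VI. The converse is proved in Sec. VII, achievability in Sec. VIII, and the corollaries in Sec. IX.

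## II. Overview of results and proof techniques

### A. Overview of results

All statements below assume $\sigma>0$ and $N>D$.

- **Capacity bounds.** A single functional gives both bounds: $F[R_{\rm GV}]\le C\le F[R_{\rm sph}]$ (Theorem 1).
- **The remaining gap.** The worst-case error of the explicit formula $F[R_{\rm GV}]$ equals the worst-case error of the GV bound for spherical codes (Corollary 2).
- **Strict improvement.** Neither bound in (1) is tight at any point where $C>0$ (Corollary 3).
- **Low rates.** For $\sigma^2<(1+\sqrt2)P$, the capacity vanishes exactly quadratically. The formula is asymptotically exact in ratio as $\sigma^2/P\uparrow1+\sqrt2$ (Corollary 4).

For example, take $\sigma^2=P$ and let $N$ decrease to $D=P/2$. Then (1) places the capacity between $0$ and $0.5$ bit. Theorem 1 places it between $0.037$ and $0.056$ bit.

### B. Proof techniques for the converse

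When $N>D$, any reliable code reveals its message to James. His posterior means for different messages must then be far apart, so they form a packing.

To show that this packing is crowded somewhere, we transform his observation into a standard Gaussian vector, separately for each message. Linear combinations of the observation and its transform fill large volumes. Hence many messages share one value of such a combination, and their posterior means lie in a small ball. Projecting onto a plane reduces an arbitrary stochastic encoder to one scalar parameter.

### C. Proof techniques for achievability

Alice adds a privately chosen word to a point that represents the message. There are just enough of these words to leave James with a Gaussian-like uncertainty, of some power $d$. Any rival explanation of Bob's observation must then spend power about $d$ orthogonally to the line joining the two message points. Only $N-d$ remains along that line, and Bob decides with a one-dimensional test.

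## III. Comparison with other works

The closest work is [1]. Its symmetrization attacks prove only that $C=0$, and its upper bound at positive rates remains valid with common randomness. Our converse uses the absence of a key at every rate. The codes of [1] use no private randomness, although its authors suggest that such randomness might help.

Several ingredients are borrowed.

- Drawing a decoy from the posterior is familiar from converses for causal jammers [15].
- Restricting a code to a small ball is the Elias–Bassalygo argument [16].
- The Gaussian transformation is the Knothe–Rosenblatt map, and the volume estimate follows Knothe's proof of the Brunn–Minkowski inequality [17]. Related uses of Gaussian transport appear in [18], [19]. The derivative bound in Lemma 7 is a one-dimensional instance of Caffarelli's contraction theorem [20].
- Testing each candidate against all its rivals follows Csiszár and Narayan [21].
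- Properties (P3) and (P4) in Sec. VIII adapt the blob list-decoding of [11], [1].

## IV. Notation

Logarithms are natural, and $[t]^+=\max(t,0)$. On $\mathbb R^n$ we use the **normalized** inner product $\langle x,y\rangle=\frac1n\sum_i x_iy_i$. Norms, distances and unit vectors refer to it, so $\|x\|^2$ is the power of $x$. Volume is ordinary Lebesgue measure, and a ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2)^{n/2}$. Coordinates in $\mathbb R^2$ and $\mathbb R^3$ carry the usual inner product.

## V. Preliminaries

**Codes.** The message $m$ is uniform on $\{1,\dots,M\}$. Given $m$, Alice draws $x$ from a distribution on $\{\|x\|^2\le P\}$. James sees $z=x+g$, where $g\sim\mathcal N(0,\sigma^2I_n)$ is independent. He chooses $s$ with $\|s\|^2\le N$ as a randomized function of $z$. Bob outputs $\mathrm{Dec}(x+s)$.

Let $P_e$ be the supremum of the error probability over James's strategies. A rate $R$ is achievable if, along infinitely many blocklengths, there are codes with $M\ge e^{nR}$ and $P_e\to0$. The codes of Sec. VIII exist for all large $n$, so Theorem 1 also holds under that stricter convention.

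**Packings.** Let $A_n(\theta)$ be the largest number of points in the unit ball with pairwise squared distances at least $4\theta$. Set
$$R_{\rm sph}(\theta)=\limsup_n\tfrac1n\ln A_n(\theta).$$
Lifting the ball to a hemisphere in one more dimension shows that this is the usual rate function of spherical codes. Define $R_{\rm GV}(\theta)=-\frac12\ln(4\theta(1-\theta))$ for $0<\theta\le\frac12$, and $R_{\rm GV}(\theta)=0$ for larger $\theta$. Both functions are set to zero at $\infty$. By [5], [6],
$$R_{\rm GV}(\theta)\le R_{\rm sph}(\theta)\le\Big[\tfrac12\ln\tfrac1{2\theta}\Big]^+.\tag{2}$$

For fixed $0<t<1$, the unit ball can be covered by $t^{-n}e^{o(n)}$ balls of radius $t$ [22]. Hence $R_{\rm sph}(\theta)\le R_{\rm sph}(t^2\theta)\le R_{\rm sph}(\theta)-\ln t$, so $R_{\rm sph}$ is nonincreasing and continuous.

**Fact A.** If $\xi$ is a uniform unit vector and $E$ is a fixed subspace of dimension at most two, then $\Pr(\operatorname{dist}(\xi,E)\le t)\le t^{n-2}$. The same holds for fixed $\xi$ and a rotation-invariant random $E$.

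Indeed, the squared distance to a plane has law $\mathrm{Beta}(\frac{n-2}2,1)$.

**Fact B.** Consider $e^{O(n\ln n)}$ families of events. Suppose that within each family the events are independent and their probabilities sum to at most one. Then, with probability $1-o(1)$, fewer than $n^2$ events occur in every family.

Indeed, each family fails with probability at most $1/(n^2)!$. We apply this to families indexed by $1/n$-nets of bounded subsets of $\mathbb R^n$.

## VI. Formal statements of main results

Fix $P,\sigma>0$ and $N>D$. For $0\le b\le P$, define
$$a=P-b,\qquad w=b+\sigma^2,\qquad c=\frac{b^2}{w},\qquad d=\frac{b\sigma^2}{w},$$
$$\psi_b=\arctan\sqrt{a/w},\qquad \ell_b(\psi)=\sqrt a\cos\psi-\sqrt c\sin\psi,\qquad \theta_b(\psi)=\frac{N-d}{\ell_b(\psi)^2}.$$
In our code, $a$ is the power carrying the message and $b$ is the power carrying private randomness. James can estimate a part $c$ of the latter, and $d=b-c$ stays hidden.

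For $f\in\{R_{\rm GV},R_{\rm sph}\}$, put
$$F_b[f]=\min_{0\le\psi\le\psi_b}\big\{\ln\sec\psi+f(\theta_b(\psi))\big\},\qquad F[f]=\sup_{0\le b\le P}F_b[f].$$

On $[0,\psi_b]$ the function $\ell_b$ is decreasing, and
$$\ell_b(\psi)\ge(\sqrt w-\sqrt c)\sin\psi,\qquad \ell_b(\psi_b)^2=\frac{\sigma^4a}{w(P+\sigma^2)}=D-d.\tag{3}$$
In particular, $\theta_b(\psi_b)>1$ and $F_b[f]\le\ln\sec\psi_b$. For $b=P$ we have $\theta_P(0)=\infty$ and $F_P[f]=0$.

**Theorem 1.** *Let $\sigma>0$ and $N>D$. With stochastic encoding and no common randomness,*
$$F[R_{\rm GV}]\le C\le F[R_{\rm sph}].$$

*Proof.* See Sec. VII for the upper bound and Sec. VIII for the lower bound. ∎

Since $F$ is monotone, any upper bound on $R_{\rm sph}$, such as those of [7]–[9], can be substituted on the right. The following corollaries keep the assumptions of Theorem 1.

**Corollary 2.** *Taking the supremum over all $P,\sigma>0$ and $N>D$,*
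$$\sup\big(C-F[R_{\rm GV}]\big)=\sup_{\theta>0}\big(R_{\rm sph}(\theta)-R_{\rm GV}(\theta)\big)\le\tfrac12\ln2.$$
*Thus $C=F[R_{\rm GV}]$ for all such parameters if and only if $R_{\rm sph}=R_{\rm GV}$.*

**Corollary 3.**

*(a) $C\le\big[\frac12\ln\frac PN-\frac14\ln2\big]^+$.*

*(b) If $C>0$, then $C\ge F[R_{\rm GV}]>R_{\rm GV}(N/P)$.*

By [1], $C\ge\frac12\ln(P/N)$ for $N<D$. So, as $N$ crosses $D$, the capacity either drops by at least a quarter of a bit or drops from a positive value to zero. The latter happens when $\sigma^2\ge(1+\sqrt2)P$, since then $D\ge P/\sqrt2$.

**Corollary 4.** *Let $\sigma^2<(1+\sqrt2)P$. Put $N_*=\frac P2+(\frac32-\sqrt2)\sigma^2$, and let $a_*,c_*$ be the values of $a,c$ at $b_*=(\sqrt2-1)\sigma^2$. Both bounds of Theorem 1 are positive for $D<N<N_*$ and zero for $N\ge N_*$. Moreover:*

*(a) As $N\uparrow N_*$,*
$$\frac{1-o(1)}{2a_*c_*+a_*^2/2}\le\frac{C}{(N_*-N)^2}\le\frac{1+o(1)}{2a_*c_*}.$$

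*(b) As $\sigma^2/P\uparrow1+\sqrt2$, we have $C/F[R_{\rm GV}]\to1$ uniformly over $D<N<N_*$.*

## VII. Converse

Fix a sequence of codes with $M\ge e^{nR}$, $R>0$ and $P_e\to0$. Let $\pi_{m,z}$ be the conditional law of $x$ given $(m,z)$, and define
$$\bar x=\mathbb E[x\mid m,z],\qquad V=\mathbb E\big[\|x-\bar x\|^2\mid m,z\big],$$
$$\varepsilon(m,z)=\sup_{\|s\|^2\le N}\pi_{m,z}\{x:\mathrm{Dec}(x+s)\ne m\}.$$

### A. James learns the message

**Lemma 5.** $\mathbb E\,\varepsilon(m,z)\to0$.

*Proof.* Let $\kappa=P/(P+\sigma^2)$. We have $x-\kappa z=(1-\kappa)x-\kappa g$ and $(1-\kappa)^2P+\kappa^2\sigma^2=D<N$. Hence $\|x-\kappa z\|^2\le N$ with probability $1-o(1)$.

Let James draw $(m',x')$ from the posterior of $(m,x)$ given $z$. He sends $x'-\kappa z$ if this meets his constraint, and $0$ otherwise. The pairs $(m,x)$ and $(m',x')$ are exchangeable given $z$. On a symmetric event of probability $1-o(1)$, Bob receives the symmetric vector $x+x'-\kappa z$. Therefore $\Pr(m'\ne m)\le2P_e+o(1)$.

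Since $x$ is bounded, $\pi_{m,z}$ is continuous in $z$ in total variation. So some Borel, piecewise constant $s(m,z)$ attains $\varepsilon(m,z)$ to within $1/n$. The strategy $s(m',z)$ is available to James, which gives
$$\mathbb E\,\varepsilon(m,z)\le P_e+\Pr(m'\ne m)+1/n.\qquad∎$$

### B. Posterior means form a packing

**Lemma 6.** *Suppose that $m\ne m'$ and $\varepsilon(m,z),\varepsilon(m',z')\le\varepsilon$. The corresponding means and variances satisfy*
$$Q:=\tfrac14\|\bar x-\bar x'\|^2+\max(V,V')\ge N(1-\sqrt{2\varepsilon}).$$

*Proof.* Assume $Q<N$. Draw $x\sim\pi_{m,z}$ and $x'\sim\pi_{m',z'}$ independently, and put $y=x+x'-\frac12(\bar x+\bar x')$.

The vector $y-x=(x'-\bar x')+\frac12(\bar x'-\bar x)$ depends only on $x'$, and its mean power is at most $Q$. Because it is independent of $x$,
$$\Pr\big(\|y-x\|^2\le N,\ \mathrm{Dec}(y)\ne m\big)\le\varepsilon.$$
The same holds with the roles exchanged.

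By Markov's inequality and independence, both $\|y-x\|^2\le N$ and $\|y-x'\|^2\le N$ hold with probability at least $(1-Q/N)^2$. Since $\mathrm{Dec}(y)$ cannot equal both messages, $(1-Q/N)^2\le2\varepsilon$. ∎

### C. Transforming James's observation

Let $p_m$ be the density of $z$ given $m$.

**Lemma 7.** *There are smooth maps $T_m:\mathbb R^n\to\mathbb R^n$ such that $G=T_m(z)$ and $J=\frac1n\operatorname{div}T_m(z)$ have the following properties.*

1. *$J>0$, and $G\sim\mathcal N(0,I_n)$ given $m$.*
2. *$\mathbb E(\langle g,G\rangle-\sigma^2J)^2\le8\sigma^2/n$.*
3. *If $\lambda,\mu\ge0$ are not both zero, the image of a Borel set $A$ under $z\mapsto\lambda z+\mu T_m(z)$ has volume at least*
$$\int_A(\mu+\lambda/J)^n\,(2\pi)^{n/2}e^{n\|G\|^2/2}\,p_m(z)\,dz.$$

*Proof.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $H_i$ be the conditional distribution function of the $i$th observation given $m,z_1,\dots,z_{i-1}$, evaluated at $z_i$. Set $G_i=\Phi^{-1}(H_i)$ and $t_i=\partial G_i/\partial z_i>0$. This map is smooth and triangular. It satisfies property 1, and
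$$p_m(z)=(2\pi)^{-n/2}e^{-n\|G\|^2/2}\prod_it_i.\tag{4}$$

For property 2, write $H_i=\int\Phi((z_i-\xi)/\sigma)\,d\tau(\xi)$, where $\tau$ is the law of $x_i$ given $m,z_1,\dots,z_{i-1}$. The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. Jensen's inequality gives $\partial H_i/\partial z_i\le\mathcal I(H_i)/\sigma$, that is, $t_i\le1/\sigma$.

Gaussian integration by parts in $g_i$ gives
$$\mathbb E[g_iG_i-\sigma^2t_i\mid m,x,g_1,\dots,g_{i-1}]=0.$$
By triangularity, the variables $g_iG_i-\sigma^2t_i$ are martingale differences. Each has second moment at most $2\sqrt{\mathbb Eg_i^4\,\mathbb EG_i^4}+2\sigma^2=8\sigma^2$. This proves property 2.

The map in property 3 is triangular with positive diagonal derivatives, hence injective. Its Jacobian is
$$\prod_i(\lambda+\mu t_i)=\prod_it_i\prod_i(\mu+\lambda/t_i)\ge(\mu+\lambda/J)^n\prod_it_i,$$
because $t\mapsto\ln(\mu+\lambda/t)$ is convex. Now use (4). ∎

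### D. A crowded ball

Put $\bar g=\mathbb E[g\mid m,z]=z-\bar x$. The variables $\|g\|^2-\sigma^2$, $\langle g,z\rangle-\sigma^2$ and $\langle g,G\rangle-\sigma^2J$ have second moments $O(1/n)$. So do their conditional expectations given $(m,z)$.

Together with Lemma 5, this gives a set of pairs $(m,z)$ of probability $1-o(1)$ on which, uniformly,
$$\varepsilon(m,z)=o(1),\qquad \|z\|^2\le P+\sigma^2+o(1),\qquad \|G\|^2=1+o(1),$$
$$V+\|\bar g\|^2=\sigma^2+o(1),\qquad\langle\bar g,z\rangle=\sigma^2+o(1),\qquad\langle\bar g,G\rangle=\sigma^2J+o(1).$$

Partition this set by rounding the Gram matrix of $(z,G,\bar g)$ to multiples of $1/n$. There are $O(n^6)$ classes, so one class $\mathcal A$ has probability $e^{-o(n)}$.

Along a subsequence, the Gram matrix converges uniformly on $\mathcal A$ to that of three vectors $z_*,G_*,g_*\in\mathbb R^3$. Then $J\to j$ and $V\to V_*$ uniformly on $\mathcal A$, where
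$$\begin{gathered}\|G_*\|=1,\qquad\|z_*\|^2\le P+\sigma^2,\qquad\langle g_*,z_*\rangle=\sigma^2,\\ \langle g_*,G_*\rangle=\sigma^2j,\qquad V_*=\sigma^2-\|g_*\|^2\ge0.\end{gathered}\tag{5}$$
By Cauchy–Schwarz, $V_*\le\sigma^2-\sigma^4/(P+\sigma^2)=D<N$. Put $x_*=z_*-g_*$.

**Lemma 8.** *We have $j\|z_*\|\ge1$. For every unit vector $W=\lambda z_*+\mu G_*$ with $\lambda,\mu\ge0$,*
$$R\le\ln\frac{\langle g_*,G_*\rangle}{\langle g_*,W\rangle}+R_{\rm sph}\!\left(\frac{N-V_*}{\operatorname{dist}(x_*,\mathbb RW)^2}\right).\tag{6}$$

*Proof.* Let $B_m=\{\lambda z+\mu T_m(z):(m,z)\in\mathcal A\}$. All these sets lie in a ball of radius $1+o(1)$, whose volume is at most $(2\pi e)^{n/2}e^{o(n)}$. By Lemma 7,
$$\sum_m\operatorname{vol}(B_m)\ge M\Big(\mu+\frac{\lambda}{j+o(1)}\Big)^n(2\pi e)^{n/2}e^{-o(n)}.$$
Taking $W=z_*/\|z_*\|$ and comparing with $M$ times the volume of the ball gives $j\|z_*\|\ge1$.

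For general $W$, it follows that some point $W_0\in\mathbb R^n$ belongs to at least $M(\mu+\lambda/j)^ne^{-o(n)}$ of the sets $B_m$. For each such $m$, choose $(m,z_m)\in\mathcal A$ with $\lambda z_m+\mu T_m(z_m)=W_0$.

By convergence of the Gram matrices, the posterior means of these pairs lie within $\operatorname{dist}(x_*,\mathbb RW)+o(1)$ of the single point $\langle x_*,W\rangle W_0$. By Lemma 6, their pairwise squared distances are at least $4(N-V_*)-o(1)$. By (5), $\mu+\lambda/j=\langle g_*,W\rangle/\langle g_*,G_*\rangle$. The definition and continuity of $R_{\rm sph}$ now give (6). ∎

### E. Reduction to one parameter

Let $\Pi$ be a plane through the origin containing $z_*$ and $G_*$, and let $\gamma$ be the projection of $g_*$ onto $\Pi$. By (5), $0<\|\gamma\|\le\sigma$. Define $b\ge0$ and $w=b+\sigma^2$ by $\|\gamma\|^2=\sigma^4/w$.

Choose orthonormal coordinates in $\Pi$ such that
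$$\gamma=(0,\sigma^2/\sqrt w),\qquad z_*=(\sqrt{a'},\sqrt w).$$
Then $0\le a'\le P-b$, so $b\le P$. Let $a,c,d$ correspond to this $b$.

The projection of $x_*$ onto $\Pi$ is $(\sqrt{a'},\sqrt c)$. Its orthogonal component has squared length $\|g_*\|^2-\|\gamma\|^2=d-V_*\ge0$. Writing $W(\psi)=(\sin\psi,\cos\psi)$, we get
$$\operatorname{dist}(x_*,\mathbb RW(\psi))^2=d-V_*+\tilde\ell(\psi)^2,\qquad\tilde\ell(\psi)=\sqrt{a'}\cos\psi-\sqrt c\sin\psi.$$

The direction of $z_*$ is $W(\psi_z)$ with $0\le\psi_z\le\psi_b$. The inequality $j\|z_*\|\ge1$ says that $G_*=W(\psi_G)$ with $|\psi_G|\le\psi_z$.

Fix $\psi\in[0,\psi_b]$, and let $\psi'$ be the point of $[\psi_G,\psi_z]$ nearest to $\psi$. Then $\psi'\ge0$, and Lemma 8 applies to $W(\psi')$.

The first term of (6) is $\ln(\cos\psi_G/\cos\psi')$. It is at most $\ln\sec\psi$, because either $\psi'\le\psi$ or $\psi'=\psi_G$.

For the second term, we claim that $0\le\tilde\ell(\psi')\le\ell_b(\psi)$. The function $\tilde\ell$ decreases on $[0,\psi_z]$ to $(\sqrt w-\sqrt c)\sin\psi_z\ge0$, which gives the left inequality. If $\psi'\ge\psi$, the right inequality follows from $a'\le a$. Otherwise $\psi'=\psi_z<\psi$, and it follows from (3). Hence
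$$\frac{N-V_*}{\operatorname{dist}(x_*,\mathbb RW(\psi'))^2}\ge\frac{(N-d)+(d-V_*)}{\ell_b(\psi)^2+(d-V_*)}\ge\min\{1,\theta_b(\psi)\}.$$

Since $R_{\rm sph}$ is nonincreasing and vanishes on $[\frac12,\infty]$, (6) gives $R\le\ln\sec\psi+R_{\rm sph}(\theta_b(\psi))$. The parameter $b$ does not depend on $\psi$, so $R\le F_b[R_{\rm sph}]$. This proves the upper bound of Theorem 1. ∎

## VIII. Achievability

For $b<P$, the quantity $F_b[R_{\rm GV}]$ is continuous in $b$, $P$ and $N$. It therefore suffices to achieve each rate $0<R<F_b[R_{\rm GV}]$ with $0<b<P$. We may also allow power $P+o(1)$, since the construction can be run with a slightly smaller $P$.

Choose $R'>R$ and $N'>N$ such that
$$\ln\sec\psi+R_{\rm GV}\Big(\frac{N'-d}{\ell_b(\psi)^2}\Big)>R'\qquad(0\le\psi\le\psi_b).\tag{7}$$
Let $\chi=\arccos e^{-R'}$. Applying (7) first at $\psi_b$ and then at $\chi$ gives
$$\chi<\psi_b,\qquad d+\ell_b(\chi)^2>N'.\tag{8}$$

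Choose $\Delta>0$ with $N-d<\Delta^2<\min(N,N'-d)$, and put $d_0=N-\Delta^2\in(0,d)$. Next choose $\zeta>0$, and then $\delta>0$, so that
$$\Delta+\zeta<\sqrt{N'-d},\qquad 2\zeta+\sqrt{N-d+2\zeta^2}\le\Delta,\tag{9}$$
$$5\delta<\min\Big\{R'-R,\ \frac{\zeta^2}{8d},\ \frac12\ln\frac d{d_0}\Big\}.$$
Set $r=\frac12\ln(b/d)$, $M=\lceil e^{nR}\rceil$ and $K=\lceil e^{n(r+2\delta)}\rceil$.

### A. Coding scheme

**Codebook.** Independently draw $u_1,\dots,u_M$ uniformly from the sphere $\|u\|^2=a$, and $v_{mk}\sim\mathcal N(0,bI_n)$ for $m\le M$, $k\le K$. Put
$$x_{mk}=u_m+v_{mk},\qquad\nu_{mm'}=\frac{u_m-u_{m'}}{\|u_m-u_{m'}\|}.$$
Call $(m,k)$ *regular* if $|\|v_{mk}\|^2-b|\le n^{-1/4}$ and $|\langle u_m,v_{mk}\rangle|\le n^{-1/4}$.

**Encoder.** Alice chooses $k$ uniformly and sends $x_{mk}$. Regular words have power $P+o(1)$, and the expected fraction of irregular words is $o(1)$. We analyze the code as it stands and afterwards replace irregular words by $0$. This changes $P_e$ by at most their fraction.

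**Decoder.** Given $y$, a *candidate* is a regular pair $(m,k)$ with $\|y-x_{mk}\|^2\le N$. Bob *accepts* a candidate $(m,k)$ if every candidate $(m',k')$ with $m'\ne m$ satisfies
$$\langle x_{mk},\nu_{mm'}\rangle>\Delta\qquad\text{and}\qquad|\langle y-x_{m'k'},\nu_{mm'}\rangle|\le\Delta.\tag{10}$$
He outputs the message of an accepted pair, if there is one.

Accepted pairs cannot have different messages. If $(m,k)$ and $(m',k')$ were both accepted, the first condition for $(m,k)$ and the second for $(m',k')$ would give $\langle y,\nu_{mm'}\rangle>0$. By symmetry $\langle y,\nu_{m'm}\rangle>0$, a contradiction. It remains to show that the transmitted pair is accepted with high probability.

### B. James's plausible set

By symmetry, take $m=1$. Reveal the message to James, so that he knows $z_0=z-u_1$. Let $\varphi$ be the density of $g$, let $q$ be that of $\mathcal N(0,wI_n)$, and set
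$$\omega_k=\frac{\varphi(z_0-v_{1k})}{Kq(z_0)}.$$
Let $\mathcal B(s)$ be the set of $k$ for which $(1,k)$ is not accepted at $y_k=x_{1k}+s$. For a fixed codebook, every attack has error probability at most
$$\int q(z_0)\sup_{\|s\|^2\le N}\sum_{k\in\mathcal B(s)}\omega_k\;dz_0.\tag{11}$$
To bound the mean of (11), we take $z_0\sim\mathcal N(0,wI_n)$ **independent of the codebook** from now on.

Put $\hat v=(b/w)z_0\sim\mathcal N(0,cI_n)$, $\hat x=u_1+\hat v$ and $\eta_k=v_{1k}-\hat v$. Bayes' rule for Gaussians gives
$$K\omega_k=\exp\Big[n\Big(r-\frac{\|\eta_k\|^2}{2d}+\frac{\|v_{1k}\|^2}{2b}\Big)\Big].$$
It also gives, for every Borel set $S$, possibly depending on $(u_1,z_0)$,
$$\mathbb E\Big[\sum_k\omega_k\mathbf 1\{\eta_k\in S\}\,\Big|\,u_1,z_0\Big]=\mathcal N(0,dI_n)(S).\tag{12}$$

Let $\mathcal T$ be the set of $k$ such that $(1,k)$ is regular and $|\|\eta_k\|^2-d|\le n^{-1/4}$. On $\mathcal T$ we have $\omega_k=e^{-2n\delta+o(n)}$ uniformly. From (12), $c+d=b$ and conditional independence of the $v_{1k}$, we obtain for large $n$
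$$\mathbb E\sum_{k\notin\mathcal T}\omega_k=o(1),\qquad\mathbb E\Big(\sum_{k\in\mathcal T}\omega_k\Big)^2\le2,\qquad\Pr(|\mathcal T|>e^{3n\delta})=o(1).\tag{13}$$

### C. Error events

**Lemma 9.** *With probability $1-o(1)$, the following hold simultaneously.*

- **(P1)** *For all $m'\ne1$, $\langle\hat x,\nu_{1m'}\rangle>\Delta+\zeta$.*
- **(P2)** *For every $\xi\in\mathbb R^n$, fewer than $n^2$ indices $k\in\mathcal T$ satisfy $|\langle\eta_k,\xi\rangle|>\zeta\|\xi\|$.*
- **(P3)** *For every $s$ with $\|s\|^2\le N$, fewer than $n^2$ messages $m'\ne1$ have a candidate at some $y_k$ with $k\in\mathcal T$.*
- **(P4)** *For every such $s$ and every $m'\ne1$, fewer than $n^2$ regular pairs $(m',k')$ satisfy $\operatorname{dist}(y_k-x_{m'k'},\mathbb R\nu_{1m'})^2<d_0$ for some $k\in\mathcal T$.*

*Proof of (P1).* Let $E=\operatorname{span}(u_1,\hat v)$, with its Gram–Schmidt basis. With probability $1-o(1)$, $\hat x$ has coordinates $(\sqrt a,\sqrt c)+o(1)$. By Fact A and $R<R'$, we also have $\operatorname{dist}(u_{m'},E)>\sqrt a\,e^{-R'}$ for all $m'\ne1$, with probability $1-o(1)$.

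Write the projection of $\nu=\nu_{1m'}$ onto $E$ as $\sqrt\theta(\cos\psi,\pm\sin\psi)$, with $0\le\psi<\pi/2$. Since $u_{m'}=u_1-2\langle u_1,\nu\rangle\nu$,
$$\operatorname{dist}(u_{m'},E)=2\sqrt{a\theta(1-\theta)}\cos\psi.$$
Hence $\ln\sec\psi+R_{\rm GV}(\theta)<R'$. In particular $\psi<\chi<\psi_b$, and comparison with (7) gives $\theta\,\ell_b(\psi)^2>N'-d$. By (9),
$$\langle\hat x,\nu\rangle\ge\sqrt\theta\,\ell_b(\psi)-o(1)>\Delta+\zeta.$$

*Proof of (P2).* Condition on $u_1,z_0$. It suffices to treat $\xi$ in a $1/n$-net of the unit sphere, with threshold $\zeta/2$. By (12), the expected number of offending $k\in\mathcal T$ is at most
$$e^{2n\delta+o(n)}\cdot2e^{-n\zeta^2/(8d)}\le1.$$
The events for different $k$ are independent, so Fact B applies.

*Proof of (P3).* Condition on $u_1$, $z_0$ and all $v_{1k}$, with $|\mathcal T|\le e^{3n\delta}$. It suffices to treat $s$ in a $1/n$-net, with the candidate radius enlarged to $\sqrt N+1/n$. Fix $s$ and $k$, and choose a unit vector $\xi$ with $y_k\in\mathbb R\xi$.

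For a regular pair $(m',k')$, use the Gram–Schmidt basis of $E'=\operatorname{span}(u_{m'},v_{m'k'})$. In this basis $x_{m'k'}=(\sqrt a,\sqrt b)+o(1)$. Let $\rho=(\rho_1,\rho_2)$ be the projection of $\xi$ onto $E'$, and put $\rho^\circ=(\sin\chi,\sqrt{c/b}\cos\chi)$. Then
$$(\sqrt a,\sqrt b)=\frac{\sqrt w}{\cos\chi}\,\rho^\circ+(\sqrt a-\sqrt w\tan\chi)\,(1,0),$$
and both coefficients are nonnegative by (8).

Suppose that $|\rho_1|\le\sin\chi$ and $\|\rho\|\le\|\rho^\circ\|$. The decomposition gives $|\sqrt a\rho_1+\sqrt b\rho_2|\le\sqrt a\sin\chi+\sqrt c\cos\chi$, so
$$\|y_k-x_{m'k'}\|^2\ge P-(\sqrt a\sin\chi+\sqrt c\cos\chi)^2-o(1)=d+\ell_b(\chi)^2-o(1).$$
By (8), the pair is then not a candidate.

A candidate must therefore satisfy $\operatorname{dist}(\xi,\mathbb Ru_{m'})<e^{-R'}$ or $\operatorname{dist}(\xi,E')<e^{-R'-r}$. By Fact A, the expected number of offending messages is at most
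$$M|\mathcal T|\big(e^{-(n-2)R'}+Ke^{-(n-2)(R'+r)}\big)=O\big(e^{n(R-R'+5\delta)}\big)\le1.$$
The events for different $m'$ are independent, so Fact B applies.

*Proof of (P4).* Condition in addition on all the $u_{m'}$. Fix $m'$ and a net point $s$. An offending $v_{m'k'}$ has power $b+o(1)$ and lies within $\sqrt{d_0}+1/n$ of $\operatorname{span}(y_k-u_{m'},\nu_{1m'})$ for some $k\in\mathcal T$. By Fact A, the expected number of such $k'$ is at most
$$K|\mathcal T|(d_0/b)^{n/2}e^{o(n)}\le(d_0/d)^{n/2}e^{5n\delta+o(n)}\le1.$$
The events for different $k'$ are independent. Apply Fact B to the families indexed by $(s,m')$. ∎

### D. The probability of error

Assume (P1)–(P4), and fix $s$. Form a list of vectors containing:

- $\nu_{1m'}$, for each message $m'$ counted in (P3);
- $\hat x+s-x_{m'k'}$, for each such $m'$ and each $k'$ counted in (P4).

The list has at most $n^2+n^4$ entries. By (P2), all but at most $2n^6$ indices $k\in\mathcal T$ satisfy $|\langle\eta_k,\xi\rangle|\le\zeta\|\xi\|$ for every listed $\xi$. We show that $(1,k)$ is accepted at $y_k$ for each such $k$.

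The pair $(1,k)$ is a candidate. Let $(m',k')$ be a candidate with $m'\ne1$, and write $\nu=\nu_{1m'}$. By (P1),
$$\langle x_{1k},\nu\rangle=\langle\hat x,\nu\rangle+\langle\eta_k,\nu\rangle>\Delta,$$
which is the first condition of (10).

Suppose the second condition fails. Then $\operatorname{dist}(y_k-x_{m'k'},\mathbb R\nu)^2<N-\Delta^2=d_0$, so $\xi=\hat x+s-x_{m'k'}$ is listed. Since $y_k-x_{m'k'}=\eta_k+\xi$,
$$N\ge\|\eta_k\|^2-2\zeta\|\xi\|+\|\xi\|^2.$$
For large $n$ this gives $\|\xi\|\le\zeta+\sqrt{N-d+2\zeta^2}$. By (9), $|\langle\eta_k+\xi,\nu\rangle|\le\zeta+\|\xi\|\le\Delta$, a contradiction.

Thus $|\mathcal B(s)\cap\mathcal T|\le2n^6$ for every $s$. By (13) and Cauchy–Schwarz, the mean of (11) is at most
$$o(1)+\sqrt{2\Pr(\text{one of (P1)–(P4) fails})}+2n^6e^{-2n\delta+o(n)}=o(1).$$
Averaging over messages yields codebooks for which both $P_e$ and the fraction of irregular words tend to zero. This completes the proof of Theorem 1. ∎

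## IX. Proofs of the corollaries

### A. Corollary 2

Let $\Gamma=\sup_\theta(R_{\rm sph}-R_{\rm GV})$. By (2), $\Gamma\le\frac12\ln2$. Theorem 1 and the definition of $F$ give $C-F[R_{\rm GV}]\le\Gamma$.

Conversely, fix $P$ and $N$, and let $\sigma^2<N$, so that $N>D$. A packing with distances greater than $2\sqrt N$ has zero error, so continuity gives $C\ge R_{\rm sph}(N/P)$. Taking $\psi=0$ gives $F[R_{\rm GV}]\le R_{\rm GV}((N-\sigma^2)/P)$. Now let $\sigma\to0$ and take the supremum over $N/P$. ∎

### B. Corollary 3

(a) Take $\psi=\psi_b$ and $\psi=0$. By (2) and (3),
$$F_b[R_{\rm sph}]\le\min\Big\{\tfrac12\ln\frac{P+\sigma^2}{w},\ \Big[\tfrac12\ln\frac{w(P+\sigma^2)}{2\sigma^4}\Big]^+\Big\}\le\Big[\tfrac12\ln\frac PD-\tfrac14\ln2\Big]^+.$$
The last step averages the two logarithms.

The capacity is nondecreasing in $\sigma$, because James can add noise to his observation. Increasing $\sigma$ so that $D\uparrow\min(N,P)$ proves (a).

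(b) For either choice of $f$, we have $F_b[f]>0$ exactly when $\theta_b(0)<\frac12$. So $C>0$ implies $F[R_{\rm GV}]>0$, which settles the case $N\ge P/2$.

Let $\theta=N/P<\frac12$, and put $H(b,\psi)=\ln\sec\psi+R_{\rm GV}(\theta_b(\psi))$. We have
$$H(0,\psi)=-\tfrac12\ln\big(4\theta(1-\theta\sec^2\psi)\big)$$
as long as $\theta\sec^2\psi\le\frac12$, and $H(0,\psi)=\ln\sec\psi$ afterwards. So $H(0,\cdot)$ increases strictly from $R_{\rm GV}(\theta)$.

At $(0,0)$ we have $\partial_b\theta_b=(N-P)/P^2<0$, so $\partial_bH>0$ near that point. Hence, for small $b>0$, $H(b,\psi)>R_{\rm GV}(\theta)$ for $\psi$ in a fixed neighbourhood of $0$. Uniform continuity gives the same inequality for the remaining $\psi$. ∎

### C. Corollary 4

Put $h(b)=d+a/2$. This function is strictly concave, with $h(P)=D$ and maximum $h(b_*)=N_*$. We have $\theta_b(0)<\frac12$ exactly when $t:=h(b)-N>0$. This proves the claim about positivity, and only such $b$ matter below.

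For such $b$, let $\psi^\circ\in(0,\psi_b)$ solve $\theta_b(\psi^\circ)=\frac12$. Then
$$F_b[R_{\rm sph}]\le\ln\sec\psi^\circ,\tag{14}$$
and the minimum defining $F_b[R_{\rm GV}]$ is attained in $[0,\psi^\circ]$. We also use $R_{\rm GV}(\frac12-x)\ge2x^2$ for $0\le x<\frac12$.

(a) As $N\uparrow N_*$, all relevant $b$ tend to $b_*$, and $t\le N_*-N$. Uniformly in these $b$,
$$\tfrac12-\theta_b(\psi)=\frac{t-\sqrt{ac}\,\psi}{a}+O(t^2+\psi^2),\qquad\text{so}\qquad\psi^\circ=\frac t{\sqrt{ac}}+O(t^2).$$
Now (14) gives the upper bound. For the lower bound, take $b=b_*$:
$$F_b[R_{\rm GV}]\ge\min_\psi\Big\{\frac{\psi^2}2+\frac{2(t-\sqrt{ac}\,\psi)^2}{a^2}\Big\}-O(t^3)=\frac{t^2}{2ac+a^2/2}-O(t^3).$$

(b) Normalize $P=1$. At $\sigma^2=1+\sqrt2$, the function $h$ is strictly increasing on $[0,1]$. So the condition $h(b)>N>h(1)$ forces $b\to1$ uniformly. Hence $\psi^\circ\le\psi_b\to0$ and $\beta:=\sqrt{c/a}\to\infty$.

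Since $-\ell_b'/\ell_b\ge\beta$, we have $2\theta_b(\psi)\le e^{-2\beta(\psi^\circ-\psi)}$ for $\psi\le\psi^\circ$. At the minimizer $\psi$ of $F_b[R_{\rm GV}]$,
$$\tfrac12\big(1-2\theta_b(\psi)\big)^2\le R_{\rm GV}(\theta_b(\psi))\le\ln\sec\psi^\circ.$$
It follows that $\beta(\psi^\circ-\psi)=O(\psi^\circ)$, so $\psi=(1-o(1))\psi^\circ$. Therefore $F_b[R_{\rm GV}]\ge(1-o(1))\ln\sec\psi^\circ$ uniformly. Combine this with (14) and take suprema over $b$. ∎

### D. The example of Sec. II

Let $P=\sigma^2=1$, and evaluate the expressions at the limiting value $N=\frac12$.

For the upper bound, $\psi^\circ=\arcsin\sqrt b-\arcsin b$. This is largest at $b=\frac13$, where $\cos^2\psi^\circ=\frac{25}{27}$. Increasing $N$ only decreases $\psi^\circ$.

For the lower bound, take $b=\frac12$ and $\tau=\sqrt{\theta_b(\psi)}\sin\psi$. On $[0,\psi^\circ]$ the objective equals $-\frac12\ln\big(\frac89(1+\tau)^3(1-2\tau)\big)$, which is smallest at $\tau=\frac18$. Thus
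$$\tfrac12\ln\tfrac{256}{243}\le\lim_{N\downarrow1/2}C\le\tfrac12\ln\tfrac{27}{25}.$$

## X. Concluding remarks and future directions

1. We have not obtained an unconditional exact value of $C$ where $N>D$ and $C>0$. Doing so for all such parameters would determine $R_{\rm sph}$, because $R_{\rm sph}(N/P)\le C\le R_{\rm sph}((N-\sigma^2)/P)$ for $\sigma^2<N$.
2. The identity $C=F[R_{\rm GV}]$ might still be provable on part of this region. Corollary 4(b) suggests trying $\sigma^2/P$ slightly below $1+\sqrt2$.
3. Lemma 5 needs the strict inequality $N>D$. We make no claim about the curve $N=D$ itself.
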